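\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,framed}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\LN}{\mathrm{LN}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\tW}{\widetilde{W}}
\newcommand{\magneto}{\textsc{Magneto}}

\title{Exact Model Updates for Sub-LayerNorm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The initialization of \magneto{} \citep{magneto} rests on a bound for the change in the output after one SGD step. However, that bound was obtained from order-of-magnitude estimates, after treating Jacobians as diagonal and discarding long backward paths. We replace these estimates by a three-step exact computation. Under Sub-LayerNorm, each weight matrix reads a vector of constant length, so the forward and backward passes use independent parts of the matrix. For the truncated update that the original derivation estimates, this proves the bound, with an explicit prefactor, at finite width and for all depths and scales. The same computation gives the update with no path discarded. It shows that the truncation is part of the result: for the full gradient, the printed inequality is false in general, even up to a constant. We give the formula that replaces it.
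\end{abstract}

\begin{table}[h]
\centering
\begin{tabular}{l|l|l}
\toprule
\textbf{Ingredient} & \textbf{Previous} & \textbf{This work}\\
\midrule
Route & through Pre-LN, entry by entry & one scalar recursion\\
Off-diagonal Jacobian entries & assumed zero & kept\\
Forward--backward dependence & not tracked & removed by an identity\\
Long backward paths & discarded & computed both with and without\\
\bottomrule
\end{tabular}
\end{table}

\section{Introduction}

Depth-dependent initializations are often designed by estimating the \emph{model update}, i.e., how far one gradient step moves the output \citep{fixup,deepnet}. \citet{magneto} follow this plan for Sub-LayerNorm (Sub-LN), which normalizes before both projections of each residual branch. For $L$ sub-layers of width $d$, projection scales $w_l,v_l$, and learning rate $\eta$, their main result (their Theorem~3.2) bounds the update by $\eta dB$, where
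\begin{equation}\label{eq:B}
B=\frac{\sum_{l=1}^L(1+v_l^2/w_l^2)}{S_L}\Big(1+\sum_{k=2}^L\frac{v_k^2}{S_{k-1}}\Big),
\qquad S_l=\sum_{n=1}^l v_n^2 .
\end{equation}

However, the statement has to be read together with its derivation. That derivation is first order in $\eta$, suppresses constant factors, and keeps only the backward paths that cross at most one later branch. We call the resulting quantity the \emph{truncated update}. To estimate it, the derivation also assumes that Jacobians are diagonal, and it replaces dependent random variables by their typical sizes. We know of no other proof of the bound.

The closest general method is mean-field backpropagation, which treats the backward weights as independent of the forward pass \citep{schoenholz,resnetmf}. \citet{tp2} justifies this at infinite width through the master theorem of Tensor Programs. \citet{doshi} obtain infinite-width product recursions and power laws in depth for residual networks with LayerNorm, and \citet{alekseev} extends them to attention under a mean-field approximation. Our recursion has the same form as theirs.

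In this work, we observe that for Sub-LN the independence is exact at finite width, so no limit theorem is needed. The observation joins two known facts. A Gaussian matrix splits into its action on one vector and an independent remainder \citep{bolthausen,bayati}, and the derivative of LayerNorm projects out the normalized vector \citep{xu}. With these, the complete proof of the bound takes about a page (Appendices~\ref{app:exact} and~\ref{app:bound}). It uses only Gaussian and chi-squared moments and the Cauchy--Schwarz inequality.

\section{TL;DR for Practitioners}

There are two readings of the bound. First, for the truncated update it is true for all scales, up to an explicit factor determined by the activations (Theorem~\ref{thm:bound}). So is its encoder-decoder version (Theorem~\ref{thm:ed}).

Second, for the full update it is false in general, and we do not claim it. It holds in the wide limit for linear branches with equal scales. With ReLU feed-forward layers and all scales equal to $\gamma\ge1$, the wide-limit update has order $\eta dL^{0.233\ldots}/\gamma^2$ rather than $\eta d\log L/\gamma^2$ (Corollary~\ref{cor}). In that setting the excess over $\eta dB$ is less than a factor of $8$ up to $1{,}000$ layers. All statements concern the sub-layer model of the original theorem. They do not bear on the experiments of \citet{magneto}.

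\section{Sub-LN: An Exact Computation}

\subsection{Architecture: Every Matrix Follows a LayerNorm}

Let $P=I-\mathbf 1\mathbf 1^\top/d$ and $\sigma(y)=\|Py\|/\sqrt d$. LayerNorm and its Jacobian are
\[
\LN(y)=\frac{Py}{\sigma(y)},\qquad
J(y)=\frac1{\sigma(y)}\Big(P-\frac{\LN(y)\LN(y)^\top}{d}\Big).
\]
The matrix in parentheses is an orthogonal projection of rank $d-2$. If $\sigma(y)=0$, we set $\LN(y)=\mathbf 1$ and $J(y)=0$. (After a ReLU, this case has probability $2^{-d}$.) In all cases,
\begin{equation}\label{eq:sphere}
\|\LN(y)\|^2=d,\qquad \LN(y)^\top J(y)=0 .
\end{equation}

We use the model of \citet{magneto}, with $L=2N$ sub-layers and input $x^0\sim\cN(0,I_d)$:
\[
z^l=W^{l,1}\LN(x^{l-1}),\quad G^l=W^{l,2}\LN(\phi_l(z^l)),\quad x^l=x^{l-1}+G^l,\quad F=W^{vocab}\LN(x^L).
\]
Each $\phi_l$ is Lipschitz and non-constant, and acts entrywise. In this model an attention sub-layer consists of its value and output projections, with $\phi_l$ the identity. A matrix has \emph{scale} $\tau$ if its entries are independent $\cN(0,\tau^2/d)$ variables. The matrices $W^{l,1},W^{l,2}\in\R^{d\times d}$ and $W^{vocab}\in\R^{V\times d}$ have scales $w_l,v_l>0$ and $1$. They are independent of each other and of $x^0$.

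\subsection{Initialization: The Model Update in Closed Form}

\paragraph{Full and Truncated Updates}
Let $a$ be the one-hot label and $f=a^\top F$. Write $g^l=\nabla_{x^l}f$ and $A_k=\partial G^k/\partial x^{k-1}$. The backward signal and its truncation are
\[
g^l=(I+A_{l+1}^\top)\cdots(I+A_L^\top)\,g^L,\qquad
\hat g^l=\Big(I+\sum_{k>l}A_k^\top\Big)g^L .
\]
The terms of $\hat g^l$ are those retained in Appendix~A of \citet{magneto}. With $\theta_l=(W^{l,1},W^{l,2})$, put
\[
\Delta F=\eta\sum_{l=1}^L\Big\|\Big(\frac{\partial G^l}{\partial\theta_l}\Big)^{\!\top}g^l\Big\|^2,\qquad
\Delta\hat F=\eta\sum_{l=1}^L\Big\|\Big(\frac{\partial G^l}{\partial\theta_l}\Big)^{\!\top}\hat g^l\Big\|^2 .
\]
Thus $\Delta F$ is the first-order change in $f$ after an SGD step on the loss $-f$. Using cross-entropy instead multiplies our upper bounds by at most $\sqrt2$ (Appendix~\ref{app:loss}). As in the original derivation, the sum runs over the backbone. Training $W^{vocab}$ too would add exactly $\eta d$.

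\paragraph{Expected Update for Encoder-only Models}
Let $J_l=J(x^l)$ and $K_l=J(\phi_l(z^l))\,\mathrm{diag}(\phi_l'(z^l))$. They enter only through the scalars
\[
\beta_l=\frac{\|J_l\|_F^2}{d}=\frac{d-2}{\|Px^l\|^2},\qquad
\kappa_l=\frac{w_l^2\|K_l\|_F^2}{d}.
\]
Let $\cF$ denote the forward pass, i.e., all $x^l$, all $z^l$, and $F$.

\begin{theorem}\label{thm:exact}
For every width $d\ge3$, every depth, and all scales,
\begin{align}
\E[\Delta F\mid\cF]&=\eta d\,\beta_L\sum_{l=1}^L\Big(1+\kappa_l\frac{v_l^2}{w_l^2}\Big)\prod_{k>l}\big(1+\kappa_kv_k^2\beta_{k-1}\big),\label{eq:full}\\
\E[\Delta\hat F\mid\cF]&=\eta d\,\beta_L\sum_{l=1}^L\Big(1+\kappa_l\frac{v_l^2}{w_l^2}\Big)\Big(1+\sum_{k>l}\kappa_kv_k^2\beta_{k-1}\Big).\label{eq:trunc}
\end{align}
\end{theorem}

Averaging \eqref{eq:trunc} over the residual stream gives the \magneto{} bound.

\begin{theorem}\label{thm:bound}
Let $z=(z^1,\dots,z^L)$ and $\kappa=\max(1,\kappa_1,\dots,\kappa_L)$. For every width $d\ge10$, every depth, and all scales,
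\[
\E[\Delta\hat F\mid z]\le 2\kappa^2\,\eta dB .
\]
The same bound holds for $\E[\Delta\hat F]$ with each $\kappa_l$ replaced by $\E\kappa_l$, whenever these means are finite.
\end{theorem}

The factor $2\kappa^2$ makes the suppressed constant explicit. For identity activations, $\E\kappa_l=(d-2)/(d-3)$. For any mixture of identity and ReLU activations and any scales, $\kappa\le3$ outside an event of probability $Le^{-\Omega(d)}$ (Appendix~\ref{app:wide}).

\paragraph{Expected Update for Encoder-decoder Models}
Now take an encoder with $L_e=2N$ sub-layers and a decoder with $L_d=3M$ sub-layers and an independent $\cN(0,I_d)$ input. The output is read from the decoder. Let $C$ index its cross-attention sub-layers. As in Appendix~B of \citet{magneto}, these have $z^l=W^{l,1}\LN(x^{L_e})$, where $x^{L_e}$ is the last encoder state. The update $\Delta\hat F_{ed}$ sums over both stacks, with the truncation applied within each. Subscripts $e$ and $d$ mark the stack, and $z$ and $\kappa$ now range over both.

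\begin{theorem}\label{thm:ed}
For every width $d\ge10$, all depths, and all scales,
\[
\E[\Delta\hat F_{ed}\mid z]\le4\kappa^4\,\eta d\Big(B_d+\sum_{l\in C}\frac{v_{dl}^2}{S_{d,L_d}}\Big(1+\sum_{k=2}^{L_d}\frac{v_{dk}^2}{S_{d,k-1}}\Big)B_e\Big).
\]
\end{theorem}

\paragraph{Choice of Scale}
Return to the encoder-only model and let $H_n=\sum_{j\le n}1/j$. If $v_l=w_l=\gamma$, then $B=2(1+H_{L-1})/\gamma^2$. This recovers the rule of \citet{magneto}.

\begin{framed}
\noindent\textbf{Truncated update:} with $\gamma=\sqrt{\log L}$, we have $\E[\Delta\hat F\mid z]=O(\kappa^2\eta d)$, with an absolute implied constant.
\end{framed}

\section{Results on the Full Update}

Truncation replaces the product in \eqref{eq:full} by its constant and linear terms. To see what this loses, we let the width grow. Put $s_l=1+S_l$ and
\[
\bar\kappa_l=\frac{w_l^2\,\E[\phi_l'(w_lZ)^2]}{\operatorname{Var}\phi_l(w_lZ)},\qquad Z\sim\cN(0,1).
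\]
This equals $1$ for the identity and $\frac{1/2}{1/2-1/(2\pi)}=\frac{\pi}{\pi-1}$ for ReLU. The latter number is familiar from gradient growth under batch normalization \citep{bn}.

\begin{theorem}\label{thm:wide}
Fix the depth, scales and activations. As $d\to\infty$, in probability,
\[
\frac{\Delta F}{\eta d}\longrightarrow
\Lambda=\sum_{l=1}^L\frac{1+\bar\kappa_lv_l^2/w_l^2}{s_l}\prod_{k>l}\Big(1+(\bar\kappa_k-1)\frac{v_k^2}{s_k}\Big).
\]
\end{theorem}

This is the value that the mean-field rules cited above predict. We prove it directly and compare it with $B$.

\begin{corollary}\label{cor}
\leavevmode
\begin{enumerate}
\item[(a)] Let every $\phi_l$ be the identity, and put $r_l=v_l^{-2}+w_l^{-2}$. Then $\Lambda\le(\max_lr_l/\min_lr_l)\,B$. In particular, $\Lambda\le B$ if the scales do not depend on $l$.
\item[(b)] Let every $\phi_l$ be the identity, let $w_1^2=1/L$, and let all other scales be $1$. Then $\Lambda\ge(L+1)/2$, while $B\le3(2+\log L)$.
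\item[(c)] Let $\phi_l$ be the identity for odd $l$ and ReLU for even $l$, and let $v_l=w_l=\gamma\ge1$. Put $\rho=\frac1{2(\pi-1)}=0.233\ldots$. Then $\Lambda=\Theta(L^\rho/\gamma^2)$ with absolute constants, and $\Lambda\le(1+\rho)(eN)^\rho B$.
\end{enumerate}
\end{corollary}

In (b) and (c), $\Lambda/B\to\infty$ with the depth. Hence no constant multiple of $\eta dB$ bounds the full update at all widths and depths, either in mean or with a fixed positive probability. Case (c) includes the recommended scale $\gamma=\sqrt{\log L}$. In that model, keeping $\Lambda$ of constant order requires $\gamma=\Theta(L^{\rho/2})$.

\section{Conclusion}

A LayerNorm in front of every Gaussian matrix separates the forward pass from the backward weights. The expected model update of Sub-LN is then the solution of a scalar recursion. Its truncation gives the \magneto{} bound, and the full solution measures what the discarded paths contribute.

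\appendix

\section{Proofs for Encoder-only Models}

\subsection{The exact update (Theorem~\ref{thm:exact})}\label{app:exact}

\paragraph{Step 1: Separate the two passes.}
Sample the matrices in the order of the forward pass. When a matrix $W$ of scale $\tau$ is reached, its input $h=\LN(y)$ is already determined. Draw a fresh vector $\xi\sim\cN(0,\tau^2I)$ and, independently, a fresh matrix $\tW$ of scale $\tau$. Set
\[
W=\frac{\xi h^\top}{d}+\tW\Big(I-\frac{hh^\top}{d}\Big).
\]
Since $\|h\|^2=d$, the matrix $hh^\top/d$ is a projection. Given all earlier draws, the rows of $W$ are therefore independent centered Gaussians with covariance $\frac{\tau^2}{d}\frac{hh^\top}{d}+\frac{\tau^2}{d}(I-\frac{hh^\top}{d})=\frac{\tau^2}dI$. So the weights have the required joint law. By \eqref{eq:sphere},
\begin{equation}\label{eq:split}
Wh=\xi,\qquad WJ(y)=\tW J(y).
\end{equation}
Thus the vectors $z^l$, $G^l$ and $F$ are the fresh vectors $\xi$ themselves. The matrices $\tW$ are independent of each other and of $\cF$.

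\paragraph{Step 2: Write down backpropagation.}
Let $p^l=\nabla_{z^l}f$. By the chain rule and \eqref{eq:split},
\begin{equation}\label{eq:bp}
g^L=(\tW^{vocab}J_L)^\top a,\qquad
p^l=(\tW^{l,2}K_l)^\top g^l,\qquad
g^{l-1}=g^l+(\tW^{l,1}J_{l-1})^\top p^l .
\end{equation}
The gradients of $f$ in $W^{l,2}$ and $W^{l,1}$ are the outer products of $g^l$ and $p^l$ with LayerNorm outputs, which have squared norm $d$. Hence
\begin{equation}\label{eq:sum}
\Delta F=\eta d\sum_{l=1}^L\big(\|g^l\|^2+\|p^l\|^2\big).
\end{equation}

\paragraph{Step 3: Take second moments.}
If $\tW$ has scale $\tau$ and $b,g,Q$ are fixed, then $\tW^\top g\sim\cN(0,\tau^2\|g\|^2I/d)$, so
\begin{equation}\label{eq:moment}
\E\|b+(\tW Q)^\top g\|^2=\|b\|^2+\tau^2\|g\|^2\,\frac{\|Q\|_F^2}{d}.
\end{equation}
Condition on $\cF$ and run \eqref{eq:bp} from the top. Each equation uses a matrix $\tW$ that has not appeared before, so \eqref{eq:moment} applies to it. With $q_l=\E[\|g^l\|^2\mid\cF]$, we get
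\begin{equation}\label{eq:rec}
q_L=\beta_L,\qquad
\E[\|p^l\|^2\mid\cF]=\kappa_l\frac{v_l^2}{w_l^2}\,q_l,\qquad
q_{l-1}=q_l+\kappa_lv_l^2\beta_{l-1}\,q_l .
\end{equation}
Substituting into \eqref{eq:sum} gives \eqref{eq:full}.

For the truncated update, \eqref{eq:sum} holds with $\hat g^l$ and $\hat p^l=(\tW^{l,2}K_l)^\top\hat g^l$, and
\[
\hat g^{l-1}=\hat g^l+(\tW^{l,1}J_{l-1})^\top(\tW^{l,2}K_l)^\top g^L .
\]
So $\hat q_l=\E[\|\hat g^l\|^2\mid\cF]$ satisfies \eqref{eq:rec}, with the last equation replaced by $\hat q_{l-1}=\hat q_l+\kappa_lv_l^2\beta_{l-1}\,q_L$. This gives \eqref{eq:trunc}. \qed

\subsection{The bound (Theorem~\ref{thm:bound})}\label{app:bound}

By Step 1, the stream $(x^0,\dots,x^L)$ is independent of $z$, and $x^l\sim\cN(0,(1+S_l)I)$. Hence $\|Px^l\|^2/(1+S_l)$ is chi-squared with $d-1$ degrees of freedom. Its inverse has mean $1/(d-3)$ and second moment $1/((d-3)(d-5))$. For $d\ge10$ and $l\ge1$,
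\[
\E\beta_l^2=\frac{(d-2)^2}{(d-3)(d-5)(1+S_l)^2}\le\frac2{S_l^2}.
\]
By Cauchy--Schwarz, $\E\beta_L\le2/S_L$ and $\E[\beta_L\beta_{k-1}]\le2/(S_LS_{k-1})$ for $k\ge2$. Each $\kappa_l$ is a function of $z^l$, so \eqref{eq:trunc} gives
\[
\E[\Delta\hat F\mid z]\le\frac{2\eta d}{S_L}\sum_{l=1}^L\Big(1+\kappa_l\frac{v_l^2}{w_l^2}\Big)\Big(1+\sum_{k>l}\frac{\kappa_kv_k^2}{S_{k-1}}\Big)\le2\kappa^2\eta dB .
\]
For the unconditional bound, average the middle expression, using that $\kappa_l$ and $\kappa_k$ are independent for $k\ne l$. \qed

\subsection{Other losses}\label{app:loss}

Let the loss be a differentiable function of $F$, with gradient $c$ at initialization. For $u\in\R^V$, let $D(u)$ be the backbone gradient of $u^\top F$, with $u$ held fixed. The first-order update is $\eta|\langle D(a),D(c)\rangle|$.

Steps 2 and 3 apply with any $\cF$-measurable $u$ in place of $a$. They give $\eta\,\E[\|D(u)\|^2\mid\cF]=\|u\|^2T$, where $T$ is the right side of \eqref{eq:full}. By polarization and Cauchy--Schwarz, the conditional mean of the update lies between $|a^\top c|\,T$ and $\|c\|\,T$. The same holds for truncated gradients with \eqref{eq:trunc}. For cross-entropy, $c=\mathrm{softmax}(F)-a$, so $\|c\|\le\sqrt2\,|a^\top c|\le\sqrt2$.

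\section{Proof for Encoder-decoder Models}

Every matrix still follows a LayerNorm, so Step 1 applies. The two streams and $z$ are independent. In the decoder $A_l=0$ for $l\in C$, which only deletes terms from the inner sum in \eqref{eq:trunc}. By Appendix~\ref{app:bound}, the decoder contributes at most $2\kappa^2\eta dB_d$, and its signals satisfy
\[
\E[\hat q_l\mid z]\le\frac{2\kappa}{S_{d,L_d}}\Big(1+\sum_{k=2}^{L_d}\frac{v_{dk}^2}{S_{d,k-1}}\Big).
\]

The signal entering the encoder is $\sum_{l\in C}(\tW^{l,1}J(x^{L_e}))^\top\hat p^l$. These matrices $\tW^{l,1}$ occur in no decoder signal. Applying \eqref{eq:moment} once for each, its mean square given $\cF$ is $m\beta_{e,L_e}$, where $m=\sum_{l\in C}\kappa_{dl}v_{dl}^2\hat q_l$.

The encoder recursion thus starts from $m$ times its usual value, and the encoder contributes $m$ times \eqref{eq:trunc}. Given $z$, these two factors depend on different streams and are independent. Their product has conditional mean at most $\E[m\mid z]\cdot2\kappa^2\eta dB_e$. Inserting the bound on $\E[\hat q_l\mid z]$ and adding the decoder's contribution proves Theorem~\ref{thm:ed}. \qed

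\section{Proofs for the Full Update}

\subsection{The wide limit (Theorem~\ref{thm:wide})}\label{app:wide}

By Step 1 and the law of large numbers, $\sigma(x^l)^2\to s_l$ and $\sigma(\phi_l(z^l))^2\to\operatorname{Var}\phi_l(w_lZ)>0$ in probability. So $\beta_l\to1/s_l$, and the operator norms of $J_l$ and $K_l$ are bounded in probability. Projecting out two directions lowers $\|\mathrm{diag}(\phi_l'(z^l))\|_F^2$ by at most $2\,\mathrm{Lip}(\phi_l)^2$, so also $\kappa_l\to\bar\kappa_l$.

The vector in \eqref{eq:moment} is Gaussian with mean $b$ and covariance $\Sigma=\tau^2\|g\|^2Q^\top Q/d$. Its squared norm has variance
\[
4b^\top\Sigma b+2\operatorname{tr}\Sigma^2\le\frac{4\|b\|^2t^2+2t^4}{d},\qquad t=\tau\|g\|\,\|Q\|_{op}.
\]
Apply Chebyshev's inequality conditionally at each step of \eqref{eq:bp}. By downward induction, $\|g^l\|^2$ and $\|p^l\|^2$ converge in probability to the solution of \eqref{eq:rec} with $\beta_l=1/s_l$ and $\kappa_l=\bar\kappa_l$. By \eqref{eq:sum}, the limit of the update is given by \eqref{eq:full} with these values. Finally,
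\[
1+\frac{\bar\kappa_kv_k^2}{s_{k-1}}=\frac{s_k}{s_{k-1}}\Big(1+(\bar\kappa_k-1)\frac{v_k^2}{s_k}\Big),
\]
and the factors $s_k/s_{k-1}$ for $k>l$ multiply to $s_L/s_l$. \qed

\paragraph{Cross-entropy.}
Fix $V\ge2$. Since $F\sim\cN(0,I_V)$, the law of $c$ in Appendix~\ref{app:loss} depends on neither $d$ nor $L$. Applying the argument above to $a\pm c$ and polarizing, the update divided by $\eta d$ equals $|a^\top c|\,\Lambda+o(1)$ in probability. As $|a^\top c|>0$, the counterexamples hold for this loss too.

\paragraph{Size of $\kappa$.}
For the identity and ReLU, $\kappa_l\le\sigma(\phi_l(z^l/w_l))^{-2}$, and $z^l/w_l$ is standard Gaussian. The right side tends to $1$ or to $2\pi/(\pi-1)<3$. Chernoff's bound for the first two empirical moments gives $\Pr(\kappa_l>3)\le e^{-\Omega(d)}$. A union bound over $l$ gives the estimate stated after Theorem~\ref{thm:bound}.

\subsection{Comparison with the bound (Corollary~\ref{cor})}

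(a) Here $\bar\kappa_l=1$ and $1+v_l^2/w_l^2=r_lv_l^2$. Hence
\[
\Lambda=\sum_{l=1}^L\frac{r_lv_l^2}{s_l}\le\max_lr_l\,\Big(1+\sum_{k=2}^L\frac{v_k^2}{S_{k-1}}\Big).
\]
The first factor in \eqref{eq:B} is a weighted average of the $r_l$, so it is at least $\min_lr_l$.

(b) The term $l=1$ of $\Lambda$ is $(L+1)/2$, and $B=\frac{3L-1}{L}(1+H_{L-1})$.

(c) Here $\bar\kappa_k-1$ is $2\rho$ for even $k$ and $0$ for odd $k$, and $s_k=\gamma^2(k+\gamma^{-2})$. Uniformly in $\gamma\ge1$ and $1\le l\le L$,
\[
\log\prod_{\substack{l<k\le L\\ k\text{ even}}}\Big(1+\frac{2\rho}{k+\gamma^{-2}}\Big)
=\sum_{\substack{l<k\le L\\ k\text{ even}}}\Big(\frac{2\rho}{k}+O(k^{-2})\Big)
=\rho\log\frac Ll+O(1).
\]
Therefore $\Lambda=\Theta(\gamma^{-2}L^\rho\sum_{l\le L}l^{-1-\rho})=\Theta(L^\rho/\gamma^2)$.

For the explicit bound, each product is at most $\prod_{j\le N}(1+\rho/j)\le e^{\rho H_N}\le(eN)^\rho$. Also $1+\bar\kappa_l\le2(1+\rho)$ and $\sum_l2/s_l\le2H_L/\gamma^2\le B$. So $\Lambda\le(1+\rho)(eN)^\rho B$, which is below $8B$ for $N\le1000$. \qed

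\end{document}
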